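\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\pe}{\pi^{\mathrm{E}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\trdeg}{\operatorname{trdeg}}

\title{\LARGE \bf The Exact Horizon for Generic Joint Identification of Time-Varying Rewards and Beliefs in Max Entropy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one finite-horizon max entropy policy on $n$ states reveals both the agent's time-varying reward and the time-invariant transition kernel and discount factor with which it plans. We study two priors: 1) the reward is a combination of $K$ unknown features, 2) the reward is constant on $K$ unknown intervals. For both, the critical horizon is $T^*=(\ell+1)(n+K-1)$, where $\ell$ is an observability index, possibly infinite. For every model, every nondegenerate feature space and almost all weights, a horizon $T\ge T^*$ determines the feature space, and it determines the model and weights up to an explicit linear family. For sparse kernels and Gaussian features, the member of that family with the smallest discount factor is the true one with high probability. For almost every piecewise constant reward, $T\ge T^*$ determines the switch times, the reward and the model, provided that every interval is longer than $\ell$ and at most one state has action-independent transitions. These statements hold up to additive constants and a common reset, which no policy can reveal. For discount factors below one, the horizon bound and both provisos are also necessary. Recovery takes polynomial-size linear algebra and one linear program, except possibly for switching rewards with two actions and only short intervals. The proofs rest on showing that soft values are algebraically independent.
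\end{abstract}

\section{INTRODUCTION}
Inverse Reinforcement Learning (IRL) asks which reward accounts for an agent's behavior \cite{ng2000}. Without prior information the answer is not unique, because potential shaping leaves optimal policies unchanged \cite{ng1999,cao}. A second ambiguity is usually assumed away: the agent plans with its own model of the world, which the observer does not see. Someone who avoids a bridge may dislike the other bank, may doubt that the bridge will hold, or may not look far enough ahead. Assuming the wrong dynamics or discount factor can lead to the wrong reward \cite{skalse}, and choices alone do not identify these quantities in general \cite{magnac,rawat}. It has also been argued that a general preference for simple explanations cannot separate a reward from the planner that pursues it \cite{armstrong}.

Most positive results therefore fix one of the two unknowns. With known dynamics, reward identifiability is characterized in \cite{cao,shehab24}. With known goals or rewards, dynamics can be inferred from behavior or values across tasks \cite{reddy,richens,letcher,batra}. Both are fitted jointly by likelihood methods in \cite{herman}. The closest identification result is due to An, Hu and Xiao \cite{an}, who recover subjective beliefs and a time-invariant utility in dynamic discrete choice. Their finite-horizon argument cancels the utility by differencing over time, and it assumes that the choice probabilities vary enough to satisfy rank conditions. This cancellation is lost when the reward changes at every step, or at times the observer does not know.

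For time-varying rewards, Shehab, Tercan and Ozay \cite{sto} proposed two priors: few switches, and few unknown features. Taking the model as known, they gave an exact algorithm for the first and a convex relaxation for the second. They examined by experiment whether the reward so selected is the true one.

In this work we determine when these priors recover the truth, and we do so without knowing the agent's model. Our contributions are (1) the exact horizon at which the rank prior identifies nondegenerate features under generic weights, together with all models and weights that remain possible, (2) a condition, met with high probability by sparse kernels and Gaussian features, under which a linear program then recovers the reward, the kernel and the discount factor, (3) exact conditions for the switching prior to identify a generic piecewise constant reward and the model, and (4) recovery algorithms that converge at the parametric rate from demonstrations that cover all states at all times. The necessity statements assume a discount factor below one. The algorithms are efficient, apart from one two-action case of the switching prior.

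The linear-algebraic part of our argument follows the behavioral approach to system identification \cite{willems}, and our threshold has the same shape as the length of the shortest identifying experiment in \cite{camlibel}. There, an experimenter chooses and observes the input. Here the reward is hidden, and the values are tied to it by the nonlinear Bellman equation. We use Ax's theorem \cite{ax} to show that this equation imposes no polynomial relation on the values, so they are as informative as freely chosen inputs.

\section{PRELIMINARIES}
\subsection{Notation}
There are $n\ge2$ states and $m\ge2$ actions. We set
\[
d=n-1,\qquad p=(m-1)n .
\]
The all-ones vector is $\one$, and $\Pi$ subtracts from a vector its mean. The zero-sum subspaces of $\Real^n$ and $\Real^{mn}$ are $X$ and $Y$, of dimensions $d$ and $p+d$. The matrix $\E$, given by $(\E w)(s,a)=w(s)$, maps $X$ injectively into $Y$. ``Almost every'' refers to Lebesgue measure. Running times count arithmetic operations on exact data.

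\subsection{Markov Decision Processes}
The agent has a horizon $T$, rewards $r_0,\dots,r_{T-1}\in\Real^{mn}$, a discount factor $\gamma\in[0,1]$, and a row-stochastic matrix $\Pp\in\Real^{mn\times n}$ of beliefs $P(s'|s,a)$. These beliefs need not be the true dynamics. The max entropy policy is given by $V_T=0$ and
\begin{equation}\label{eq:bellman}
\begin{gathered}
Q_t=r_t+\gamma\Pp V_{t+1},\qquad V_t(s)=\log\textstyle\sum_a e^{Q_t(s,a)},\\
\log\pi_t=Q_t-\E V_t .
\end{gathered}
\end{equation}
Two changes never affect the policy, since they only add constants to $Q_t$. The first adds a multiple of $\one$ to $r_t$, so we take $r_t\in Y$ unless stated otherwise. The second replaces $\gamma\Pp$ by $\gamma\Pp+\one g^\top$. It describes a reset that is common to all states and actions. We therefore represent the agent's beliefs and discount factor by
\[
G=\Pi\,\gamma\Pp .
\]
This matrix has zero row and column sums, and we identify such matrices with linear maps $X\to Y$. Define
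\[
\rho(G)=\textstyle\sum_{j}\max_i(-G_{ij}).
\]
The matrix $G+\one g^\top$ has row sums $\sum_jg_j$, and it is nonnegative exactly when $g_j\ge\max_i(-G_{ij})$ for all $j$. Thus $\rho(G)$ is the smallest discount factor compatible with $G$, and exactly one matrix $\gamma\Pp$ attains it. We call $G$ a \emph{model} if $\rho(G)\le1$.

\subsection{Inverse Reinforcement Learning}
The observer sees the policy $\pe$. Put $L_t=\Pi\log\pe_t$. An \emph{explanation} is a pair $(G,r)$ of a model and a reward that induces $\pe$. Rewards, weights, values and $L_t$ are all extended by zero for $t\ge T$. The next lemma is the centered form of the characterization in \cite{cao}.

\begin{lemma}\label{lem:cao}
A model $G$ and a reward $r$ form an explanation if and only if there are $\nu_t\in X$ with $\nu_T=0$ and
\begin{equation}\label{eq:main}
L_t=r_t+G\nu_{t+1}-\E\nu_t\qquad(t\ge0).
\end{equation}
In that case $\nu_t=\Pi V_t$.
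\end{lemma}
\begin{proof}
Centering \eqref{eq:bellman} gives \eqref{eq:main}. Conversely, suppose that \eqref{eq:main} holds and $\nu_{t+1}=\Pi V_{t+1}$. Then $Q_t=\log\pe_t+\E\nu_t+c\one$ for some $c$, so $\pi_t=\pe_t$ and $\Pi V_t=\nu_t$. Backward induction completes the proof.
\end{proof}

In particular, adding to $r$ a \emph{shaping sequence} $Gw_{t+1}-\E w_t$, with $w_t\in X$ and $w_T=0$, gives another explanation.

\section{PROBLEM STATEMENTS}
Every model explains every policy, as one sees by taking $r_t=L_t$. Anything we learn about the model must therefore come from a prior on the reward. The \emph{rank} of an explanation is the dimension of $\spn\{r_0,\dots,r_{T-1}\}$. Its \emph{switches} are the times $t\le T-2$ with $\Delta r_t=r_{t+1}-r_t\ne0$. Centering a reward increases neither its rank nor its number of switches. We consider the two problems of \cite{sto}, with the model moved from the data to the unknowns.

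\begin{problem}\label{prob:rank}
Given only $\pe$, find the explanations of minimum rank.
\end{problem}

\begin{problem}\label{prob:switch}
Given only $\pe$, find the explanations with the fewest switches.
\end{problem}

In both cases we want to know when the solutions agree with the pair $(G,r)$ that generated $\pe$.

\section{METHODOLOGY}
Both solutions read the model off the linear span of short stretches of the log-policy. We begin with this common step.

\subsection{Windows and the Lag}
For a sequence $y$ in $Y$, its \emph{window} of length $j$ at time $t$ is
\[
[y]_t^j=(y_t+\E X,\ y_{t+1},\dots,y_{t+j-1}),
\]
an element of $(Y/\E X)\times Y^{j-1}$. Let $G:X\to Y$ be any linear map and $\cU\subseteq Y$ any subspace. Define the linear map $M_j$ on $(X\times\cU)^j$ by
\[
M_j\big((w_1,u_0),\dots,(w_j,u_{j-1})\big)=[y]_0^j,
\]
where $y_i=u_i+Gw_{i+1}-\E w_i$. The choice of $w_0\in X$ is irrelevant. We write $\cW_j(G,\cU)$ for the image of $M_j$. By \eqref{eq:main}, it contains all windows of $L$ of length $j$ whenever $(G,r)$ is an explanation with all $r_t\in\cU$.

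The \emph{lag} $\ell(G,\cU)$ is the least $j\ge1$ for which $M_j$ is injective, or $\infty$ if there is none. We write $\ell(G)=\ell(G,\{0\})$. Neither the lag nor $\cW_j$ changes if a map $X\to\cU$ is added to $G$. To compute the lag, put
\[
\cN_0=X,\qquad \cN_{j+1}=\{w\in X: Gw\in\E\cN_j+\cU\}.
\]
These subspaces decrease, and they are constant from $j=d$ on.

\begin{lemma}\label{lem:lag}
$M_j$ is injective if and only if $\cU\cap\E X=\{0\}$ and $\cN_j=\{0\}$. Hence a finite lag is at most $d$, and $M_j$ is injective for all $j\ge\ell(G,\cU)$.
\end{lemma}
\begin{proof}
A tuple is in $\ker M_j$ exactly when, for some $w_0$,
\begin{equation}\label{eq:kernel}
\E w_i=u_i+Gw_{i+1}\qquad(0\le i<j).
\end{equation}
A nonzero $u_0\in\cU\cap\E X$, with all other entries zero, is such a tuple. If $\cU\cap\E X=\{0\}$, then $w_{i+1}$ determines $w_i$ and $u_i$. The tuple is then determined by $w_j$, which ranges over $\cN_j$.
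\end{proof}

For a subspace $\cW$ of windows of a fixed length, let $\Gamma(\cW)$ be the space of pairs $(w,y)\in X\times Y$ such that $\cW$ contains every window of that length of the two-sided sequence
\[
\dots,0,\ 0,\ y,\ -\E w,\ 0,\ 0,\dots
\]
Computing $\Gamma(\cW)$ amounts to solving a linear system.

\begin{lemma}\label{lem:real}
Let $\ell(G,\cU)\le j<\infty$ and $\cW=\cW_{j+1}(G,\cU)$.
\begin{enumerate}
\item[(a)] If all windows of length $j+1$ of a one-sided or two-sided infinite sequence $y$ lie in $\cW$, then $y_t=u_t+Gw_{t+1}-\E w_t$ for some $u_t\in\cU$ and $w_t\in X$.
\item[(b)] $\Gamma(\cW)=\{(w,Gw+u):w\in X,\ u\in\cU\}$.
\item[(c)] If $\cW\subseteq\cW_{j+1}(G',\cU')$ and $\dim\cU'\le\dim\cU$, then $\cU'=\cU$ and $(G'-G)X\subseteq\cU$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each window has a unique preimage under $M_{j+1}$. Consecutive windows share a window of length $j$, and $M_j$ is injective, so the preimages agree on their overlaps. This gives the equation at every time except possibly the first. There it holds modulo $\E X$, and we choose the first $w_t$ to make it exact.

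(b) For $\supseteq$, take $w_1=w$, $u_0=u$, and all other $w_t,u_t$ zero. This direction does not use the lag. For $\subseteq$, place $y$ at time $0$ and apply (a). Windows of length $j$ vanish if they start at a time $\ge1$ or end at a time $\le-1$. Thus $(w_{t+1},u_t)=0$ for all $t\ne0$. The equations at times $1$ and $0$ now give $w_1=w$ and $y=u_0+Gw$.

(c) We have $\dim\cW=(j+1)(d+\dim\cU)$, and this is at least $\dim\cW_{j+1}(G',\cU')$. So the two spaces are equal and $\dim\cU'=\dim\cU$. By the first direction of (b), $\Gamma(\cW)$ contains every $(w,G'w+u')$ with $u'\in\cU'$. By (b), $\cU'\subseteq\cU$ and $G'w-Gw\in\cU$.
\end{proof}

\subsection{Feature-Based Rewards}
Let $U\in\Real^{mn\times K}$ be a feature matrix whose centered columns span a space $\cU\subseteq Y$ of dimension $K$, where $1\le K\le T$. The reward is $r_t=\Pi U\alpha_t$ with weights $\alpha_t\in\Real^K$. We call $\cU$ \emph{nondegenerate} if there is no nonzero $b\in X$ for which
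\[
u\longmapsto\textstyle\sum_s b(s)\log\sum_a e^{u(s,a)}
\]
is affine on $\cU$. This condition does not involve the model. Proposition~\ref{prop:generic} below shows that it holds for almost all features.

Algorithm~\ref{alg:rank} lengthens the windows until their span has the form $\cW_{j+1}(\hat G,\hat\cU)$. It is given neither $K$ nor the lag.

\begin{algorithm}
\caption{Features and Model from One Policy}\label{alg:rank}
\begin{algorithmic}[1]
\Require Centered log-policy $L$
\For{$j=1,\dots,d$}
\State $\cW\gets\spn\{[L]_t^{j+1}:0\le t<T\}$
\If{$\Gamma(\cW)$ projects onto $X$}
\State Write $\Gamma(\cW)=\{(w,\hat Gw+u):w\in X,u\in\hat\cU\}$
\State Exit loop if $\ell(\hat G,\hat\cU)\le j$ and $\cW_{j+1}(\hat G,\hat\cU)=\cW$
\EndIf
\EndFor
\State Choose $F:X\to\hat\cU$ minimizing $\rho(\hat G+F)$; $\hat G\gets\hat G+F$
\State Solve \eqref{eq:main} with model $\hat G$ for $\hat r_t\in\hat\cU$ and $\hat\nu_t$
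\State \Return $\hat\cU,\hat G,\hat r$
\end{algorithmic}
\end{algorithm}

The minimization is a linear program: minimize $\sum_jg_j$ subject to $\hat G+F+\one g^\top\ge0$.

\begin{theorem}\label{thm:rank}
Fix any $(\gamma,\Pp)$ and $\cU$. Put $\ell=\ell(G,\cU)$ and $T^*=(\ell+1)(n+K-1)$. If $\cU$ is nondegenerate, then (a) and (b) hold for almost all weights. Part (c) holds for all $\cU$ and all weights.
\begin{enumerate}
\item[(a)] If $T\ge T^*$, the explanations of rank at most $K$ are exactly
\begin{equation}\label{eq:family}
G'=G+F,\qquad r'_t=r_t-F\nu_{t+1},
\end{equation}
where $F:X\to\cU$ is linear and $\rho(G+F)\le1$. The rewards of each of them span $\cU$. Algorithm~\ref{alg:rank} returns $\cU$ and one of these explanations, using polynomially many operations and one linear program.
\item[(b)] If $T<T^*<\infty$ and $\gamma<1$, there is an explanation of rank at most $K$ whose rewards span a space other than $\cU$.
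\item[(c)] If $\ell=\infty$, such an explanation exists for every $T$, even with the true model $G$.
\end{enumerate}
\end{theorem}

Thus, for nondegenerate features, not knowing the model affects only how long a horizon is needed to identify them.

We need two lemmas. The first relies on Ax's theorem \cite[Theorem~3]{ax} in the following form. If $f_1,\dots,f_N$ are real analytic on $\Real^D$ and no nontrivial rational combination of them is constant, then
\begin{equation}\label{eq:ax}
\trdeg_\Real\Real(f_1,e^{f_1},\dots,f_N,e^{f_N})\ge N+\operatorname{rank}\frac{\partial f}{\partial\theta},
\end{equation}
where the last term is the generic rank of the Jacobian.

\begin{lemma}\label{lem:free}
Let $r$ depend linearly on $\theta\in\Real^D$. Suppose that no sum $\sum_{t<T}b_t^\top V_t$, with $b_t\in X$ not all zero, is affine in $\theta$. Then the $D+dT$ coordinates of $(\theta,\nu_0,\dots,\nu_{T-1})$ are algebraically independent functions of $\theta$. Consequently, a matrix whose entries are polynomials in these coordinates has, for almost every $\theta$, the largest rank that it attains when $\theta$ and the $\nu_t\in X$ are chosen freely.
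\end{lemma}
\begin{proof}
Fix a state $s_0$. Use the coordinates $x_{t,s}=V_t(s)-V_t(s_0)$ for $s\ne s_0$, and put
\[
q_t(s,a)=r_t(s,a)+\gamma\textstyle\sum_{s'\ne s_0}P(s'|s,a)\,x_{t+1,s'} .
\]
Equation~\eqref{eq:bellman} gives
\begin{equation}\label{eq:exp}
e^{x_{t,s}}=\textstyle\sum_ae^{q_t(s,a)}\big/\sum_ae^{q_t(s_0,a)} .
\end{equation}
List the coordinates of $\theta,q_{T-1},x_{T-1},q_{T-2},x_{T-2},\dots,q_0,x_0$ in this order. Keep a function unless it is a rational combination of its predecessors, and call the kept functions $f_1,\dots,f_N$.

By hypothesis, $1$ and the coordinates of $\theta$ and $x$ are linearly independent over $\Real$. Each entry of $q_t$ is a real combination of $\theta$ and $x_{t+1}$. Hence all coordinates of $\theta$ and $x$ are kept, $\Real(f)=\Real(\theta,x)$, and no nontrivial rational combination of the $f_i$ is constant. The Jacobian of $f$ has rank $D$.

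The exponential of a discarded function is a product of rational powers of earlier $e^{f_i}$. By \eqref{eq:exp}, each of the $dT$ functions $e^{x_{t,s}}$ is therefore algebraic over the exponentials of its kept predecessors. So $\trdeg_\Real\Real(e^f)\le N-dT$, and \eqref{eq:ax} yields
\[
\trdeg_\Real\Real(\theta,x)+N-dT\ge N+D .
\]
This is the claimed independence. A minor that is a nonzero polynomial thus becomes a nonzero analytic function of $\theta$, whose zeros form a null set.
\end{proof}

The second lemma produces a competing explanation when the horizon is short. We will use it for both priors.

\begin{lemma}\label{lem:deform}
Let $(G,r)$ be an explanation with $\rho(G)<1$ and $r_t=R\alpha_t$, where $R:\Real^K\to Y$ is linear. Consider two cases:
\begin{enumerate}
\item[(i)] $R$ is injective and $\cU=R\Real^K$;
\item[(ii)] $\cU=\{0\}$.
\end{enumerate}
Suppose that $\ell=\ell(G,\cU)$ is finite, that $T<(\ell+1)(d+K)$, and that
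\begin{equation}\label{eq:vrank}
\begin{split}
\dim\spn\{(\nu_{t+1},\dots,&\nu_{t+\ell+1}):0\le t<T\}\\
&=\min\{T-1,(\ell+1)d\}.
\end{split}
\end{equation}
In case (i), some explanation has all its rewards in a $K$-dimensional space other than $\cU$. In case (ii), some explanation has rewards $R'\alpha_t$ with $R'\ne R$.
\end{lemma}
\begin{proof}
\emph{An accidental relation.} There are linear functionals $\psi_i$ on $X$ and $\beta_i$ on $\Real^K$, with the $\beta_i$ not all zero, such that
\[
\textstyle\sum_{i=0}^\ell\psi_i(\nu_{t+1+i})=\sum_{i=0}^\ell\beta_i(\alpha_{t+i})\qquad(t\ge0).
\]
Otherwise, appending $(\alpha_t,\dots,\alpha_{t+\ell})$ to the $T$ vectors in \eqref{eq:vrank} would raise their rank to $\min\{T-1,(\ell+1)d\}+(\ell+1)K$, which exceeds $T$.

Since $M_{\ell+1}$ is injective, every functional on its domain factors through it. Hence there are functionals $h_0,\dots,h_\ell$ on $Y$, with $h_0\E=0$, such that
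\[
\textstyle\sum_ih_i(Gw_{i+1}-\E w_i)=\sum_i\psi_i(w_{i+1})
\]
for all $w_0,\dots,w_{\ell+1}\in X$, and such that $h_iR=-\beta_i$ in case (i). Put $S_t=G\nu_{t+1}-\E\nu_t$ and $\varphi_{i,t}=h_i(S_t)-\beta_i(\alpha_t)$. Then
\begin{equation}\label{eq:acc}
\textstyle\sum_{i=0}^\ell\varphi_{i,t+i}=0\qquad(t\ge0).
\end{equation}

\emph{Turning the relation into shaping.} Choose a nonzero $x_\ell\in\cN_{\ell-1}$. Then choose $x_i\in\cN_{i-1}$, for $i=\ell-1,\dots,1$, with $Gx_{i+1}\in\E x_i+\cU$. We have $x_i\notin\cN_i$, since otherwise $x_\ell\in\cN_\ell=\{0\}$. So the $x_i$ are independent and $Gx_1\notin\E X+\cU$. Because $\cU\cap\E X=\{0\}$, the vectors
\[
e_0=Gx_1,\qquad e_i=\E x_i\quad(1\le i\le\ell)
\]
are independent modulo $\cU$. Define
\[
c_{i,t}=-\textstyle\sum_{k=i}^\ell\varphi_{k,t+k-i},\qquad w_t=\sum_{i=1}^\ell c_{i,t}x_i .
\]
Then $w_T=0$, $c_{\ell+1,t}=0$, and $c_{0,t}=0$ by \eqref{eq:acc}. Moreover $c_{i+1,t+1}-c_{i,t}=\varphi_{i,t}$. It follows that $Gw_{t+1}-\E w_t$ equals $\sum_i\varphi_{i,t}e_i$ modulo $\cU$. With $H=\sum_ie_ih_i$ and $B=\sum_ie_i\beta_i$, this reads
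\begin{equation}\label{eq:shape}
HS_t=B\alpha_t+u_t+Gw_{t+1}-\E w_t,\qquad u_t\in\cU .
\end{equation}

\emph{The new explanation.} Since $h_0\E=0$, the map $H$ preserves $\E X$. For small $\epsilon>0$, the map $J=I+\epsilon H$ is invertible and $J\E=\E\Lambda$ with $\Lambda$ invertible on $X$. Set
\[
\begin{gathered}
G'=J^{-1}G\Lambda,\qquad \nu'_t=\Lambda^{-1}(\nu_t+\epsilon w_t),\\
r'_t=r_t+\epsilon J^{-1}(B\alpha_t+u_t).
\end{gathered}
\]
Multiplying by $J$ and using \eqref{eq:shape} shows that these satisfy \eqref{eq:main}. By continuity, $\rho(G')<1$ for small $\epsilon$.

In case (i), $B=-HR$, so $Jr'_t=r_t+\epsilon u_t\in\cU$. The range of $B$ is not contained in $\cU$, because some $\beta_i\ne0$ and the $e_i$ are independent modulo $\cU$. Hence $H\cU\not\subseteq\cU$ and $J^{-1}\cU\ne\cU$. In case (ii), $u_t=0$ and $R'=R+\epsilon J^{-1}B\ne R$.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:rank})
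We first check the hypothesis of Lemma~\ref{lem:free}, with the weights as $\theta$. Suppose that $\sum_tb_t^\top V_t$ is affine, and let $\tau$ be the earliest time with $b_\tau\ne0$. Take $r_\tau=u\in\cU$ and all other rewards zero. The values after time $\tau$ are then multiples of $\one$, and the sum equals $\sum_sb_\tau(s)\log\sum_ae^{u(s,a)}$. This contradicts nondegeneracy.

(a) Put $\xi_t=(\nu_{t+1},r_t)$, so that $[L]_t^{\ell+1}=M_{\ell+1}(\xi_t,\dots,\xi_{t+\ell})$. If values and weights are chosen freely, the only constraint on $\xi_0,\dots,\xi_{T-1}$ is $\xi_{T-1}\in\{0\}\times\cU$. Take a basis $\zeta_0,\dots,\zeta_{d+K-1}$ of $X\times\cU$ with $\zeta_0\in\{0\}\times\cU$. Set $\xi_{T-1-(\ell+1)k}=\zeta_k$ and all other $\xi_t$ to zero. The tuples $(\xi_t,\dots,\xi_{t+\ell})$ with $T-T^*\le t<T$ then form a basis of $(X\times\cU)^{\ell+1}$. By Lemma~\ref{lem:free}, for almost all weights,
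\begin{equation}\label{eq:full}
\spn\{[L]_t^{\ell+1}:0\le t<T\}=\cW_{\ell+1}(G,\cU).
\end{equation}

Let $(G',r')$ be an explanation whose rewards span $\cU'$, with $\dim\cU'\le K$. By \eqref{eq:full} and Lemma~\ref{lem:real}(c), $\cU'=\cU$ and $F=G'-G$ maps into $\cU$. Then
\[
L_t=(r'_t+F\nu'_{t+1})+G\nu'_{t+1}-\E\nu'_t .
\]
Injectivity of $M_\ell$ gives $\nu'_{t+1}=\nu_{t+1}$ and $r'_t+F\nu_{t+1}=r_t$. Conversely, every pair \eqref{eq:family} satisfies \eqref{eq:main}.

By \eqref{eq:full} and Lemma~\ref{lem:real}(b), the loop in Algorithm~\ref{alg:rank} exits at some $j\le\ell$. At that point $\cW_{j+1}(\hat G,\hat\cU)\subseteq\cW_{j+1}(G,\cU)$. Lemma~\ref{lem:real}(a), applied to $L$ and $(\hat G,\hat\cU)$, together with \eqref{eq:full} also gives $\cW_{\ell+1}(G,\cU)\subseteq\cW_{\ell+1}(\hat G,\hat\cU)$. Lemma~\ref{lem:real}(c) applies to the first inclusion if $\dim\hat\cU\ge K$, and to the second otherwise. Either way, $\hat\cU=\cU$ and $(\hat G-G)X\subseteq\cU$. The linear program has value at most $\rho(G)\le1$, so the output has the form \eqref{eq:family}. All matrices involved have size polynomial in $m$, $n$ and $T$.

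(b) The last vector in \eqref{eq:vrank} is zero, so the left side is at most the right side. Equality is attained by placing a basis of $X$ at the times $T-1,\ T-1-(\ell+1),\dots$, as long as these are positive, and zeros elsewhere. By Lemma~\ref{lem:free}, \eqref{eq:vrank} holds for almost all weights. Since $\rho(G)\le\gamma<1$, Lemma~\ref{lem:deform}(i) applies.

(c) Suppose first that $\cU$ contains some $\E w\ne0$. Express the rewards in a basis $u_1=\E w,u_2,\dots,u_K$ of $\cU$, with first weight $a_t$. Add the shaping sequence $a_{t+1}Gw-a_t\E w$. The new rewards lie in $\spn\{Gw,u_2,\dots,u_K\}$, which suffices if $Gw\notin\cU$. If $Gw\in\cU$, the new first weight is a fixed multiple of $a_{t+1}$. After $T$ repetitions it vanishes, leaving rank less than $K$.

Otherwise, by Lemma~\ref{lem:lag}, $\cN=\cN_d$ is nonzero, and on $\cN$ we can write $G=\E A+F$ with $A\cN\subseteq\cN$ and $F\cN\subseteq\cU$. Fix a nonzero $x\in\cN$ and a basis $u_1,\dots,u_K$ of $\cU$. Put $w_T=0$ and $w_t=Aw_{t+1}+a_tx$, where $a_t$ is the $u_1$-coordinate of $r_t-Fw_{t+1}$. Then
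\[
r_t+\E w_t-Gw_{t+1}=(r_t-Fw_{t+1})+a_t\E x
\]
lies in $\spn\{u_1+\E x,u_2,\dots,u_K\}$, which differs from $\cU$.
\end{proof}

For generic features the threshold is explicit.

\begin{proposition}\label{prop:generic}
If $\dim\cU\ge p$, then $\ell(G,\cU)=\infty$. If $1\le K<p$, then for almost every $U\in\Real^{mn\times K}$ the space $\cU$ is nondegenerate and
\[
\ell(G,\cU)=\max\Big\{\ell(G),\ \Big\lceil\frac{n-1}{(m-1)n-K}\Big\rceil\Big\}.
\]
\end{proposition}
\begin{proof}
For almost every $U$, its first column $u$ has distinct entries, and the gaps $g_s$ between the two largest entries of $u(s,\cdot)$ are distinct. As $\lambda\to\infty$,
\[
\log\textstyle\sum_ae^{\lambda u(s,a)}=\lambda\max_au(s,a)+e^{-\lambda g_s}(1+o(1)).
\]
If a combination with coefficients $b\ne0$ were affine, the corresponding combination of remainders would be affine and tend to zero, so it would vanish. This is impossible, because the smallest gap with $b(s)\ne0$ dominates. Hence $\cU$ is nondegenerate.

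Restricting $M_j$ shows that $\ell(G,\cU)\ge\ell(G)$. Injectivity also requires $j(d+K)\le p+(j-1)(p+d)$, that is, $j(p-K)\ge d$. This proves the lower bound and the first claim.

Now let $j$ be the stated maximum, assumed finite. Injectivity of $M_j$ means that some minor, polynomial in $U$, is nonzero. So one example suffices, and we build it one feature at a time. Suppose that $M_j$ is injective for a space $\cU$ of dimension $k<K$. Write $Y/\cU=\E X\oplus\Real^{p-k}$ and $G=(\E A,C)$. Then $\cN_i=\bigcap_{l<i}\ker CA^l$, so $(C,A)$ is observable. Its Brunovsk\'y form \cite{brunovsky} provides integers $\eta_i\ge0$ with sum $d$, and identifications with spaces of polynomials of bounded degree,
\[
X=\textstyle\bigoplus_{i=1}^{p-k}\Real[z]_{<\eta_i},\qquad Y/\cU=\bigoplus_{i=1}^{p-k}\Real[z]_{\le\eta_i},
\]
under which $G$ is inclusion and $\E$ is multiplication by $z$. Since $\cN_j=\{0\}$, all $\eta_i\le j$.

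Adjoin a feature whose class is $u=(z^{b_i})_i$, with $0\le b_i\le\eta_i$. Modulo $\cU$, equation \eqref{eq:kernel} becomes $zw_l=a_lu+w_{l+1}$ with scalars $a_l$. Therefore
\[
w_j=z^jw_0-a(z)u,\qquad a(z)=\textstyle\sum_{l<j}a_lz^{j-1-l}.
\]
The $i$th component of $w_j$ has degree less than $\eta_i$. So the coefficients of $a$ vanish in all degrees in $[\eta_i-b_i,\ j-b_i)$. By the choice of $b_i$, this can be any integer subinterval of $[0,j)$ of length $j-\eta_i$. The lengths add up to $(p-k)j-d\ge j$, so the intervals can be chosen to cover $[0,j)$. Then $a=0$, and the tuple lies in the kernel of the previous $M_j$, which is zero.
\end{proof}

The family \eqref{eq:family} is a real ambiguity: optimism along a feature can be offset by changing the weight of that feature. Transitions that the agent believes impossible can resolve it.

\begin{theorem}\label{thm:weights}
In the setting of Theorem~\ref{thm:rank}(a), suppose that for each state $s'$ the rows $U(s,a)\in\Real^K$ with $P(s'|s,a)=0$ lie in no closed half-space bounded by a hyperplane through the origin. Then $\rho(G)=\gamma$, and every other explanation of rank at most $K$ has $\rho(G')>\gamma$. Hence Algorithm~\ref{alg:rank} recovers $\gamma$ and $\Pp$ exactly, and every $r_t$ up to a constant.

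If each column of $\Pp$ has at least $\kappa\ge4K$ zeros and $U$ has independent standard Gaussian entries, the half-space condition holds with probability at least $1-ne^{-(\kappa-1)/8}$.
\end{theorem}
\begin{proof}
For any matrix $A$ whose rows all sum to $\gamma$, the definition of $\rho$ gives $\rho(\Pi A)=\gamma-\sum_j\min_iA_{ij}$. Write $F=\Pi U\Theta$ with $\Theta\one=0$, and take $A=\gamma\Pp+U\Theta$. The hypothesis implies that each column of $\Pp$ has a zero. If column $j$ of $\Theta$ vanishes, then $\min_iA_{ij}=0$. Otherwise, column $j$ of $U\Theta$ is negative at some zero of column $j$ of $\Pp$, so $\min_iA_{ij}<0$. This proves the first part.

By Wendel's theorem \cite{wendel}, $\kappa$ independent Gaussian vectors in $\Real^K$ lie in a common half-space with probability $2^{1-\kappa}\sum_{k<K}\binom{\kappa-1}{k}$. Since $K-1\le(\kappa-1)/4$, Hoeffding's inequality bounds this by $e^{-(\kappa-1)/8}$. A union bound over the $n$ columns finishes the proof.
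\end{proof}

A reward recovered up to constants induces the correct policy under every other kernel and discount factor, so it transfers exactly.

\subsection{Minimally Switching Rewards}
Now partition $\{0,\dots,T-1\}$ into $K$ intervals, and let the reward take one value in $Y$ on each. Let $Z$ be the set of the $K-1$ times $t$ for which $t$ and $t+1$ lie in different intervals. A state $s$ is \emph{passive} if $\gamma P(\cdot|s,a)$ does not depend on $a$.

As in \cite{an}, we take differences over time. With $y_t=L_{t+1}-L_t$ and $\omega_t=\nu_{t+1}-\nu_t$, equation \eqref{eq:main} gives
\begin{equation}\label{eq:diff}
y_t=\Delta r_t+G\omega_{t+1}-\E\omega_t\qquad(0\le t\le T-2).
\end{equation}
We use only windows of $y$ that fit inside this range, and call a window \emph{clean} if it covers no time in $Z$. The difficulty is that $Z$ is unknown, so a wrong model might absorb a switch.

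Write $\bar y_t=y_t+\E X$. Algorithm~\ref{alg:switch} treats the switches as outliers among these vectors. It finds them from a minimal linear dependence, an idea of Hardt and Moitra \cite{hardt}.

\begin{algorithm}
\caption{Switches, Reward and Model from One Policy}\label{alg:switch}
\begin{algorithmic}[1]
\Require Centered log-policy $L$
\State Find $\min\{p,2n-1\}$ consecutive, linearly dependent $\bar y_t$
\State $\mathcal C\gets$ span of a minimal dependent subset of them
\State $\hat Z\gets\{t:\bar y_t\notin\mathcal C\}$
\For{$j=1,\dots,d$}
\State $\cW\gets$ span of the windows $[y]_t^{j+1}$ that avoid $\hat Z$
\If{$\Gamma(\cW)$ is the graph of a map $\hat G:X\to Y$}
\State Solve \eqref{eq:main} with $\hat G$ for $\hat r$ switching only in $\hat Z$
\State \Return $\hat Z,\hat G,\hat r$ if a solution exists
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:switch}
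Fix any $(\gamma,\Pp)$ and any partition into $K$ intervals. Put $\ell=\ell(G)$, and consider the conditions
\begin{enumerate}
\item[(S1)] at most one state is passive;
\item[(S2)] every interval has at least $\ell+1$ elements;
\item[(S3)] $T\ge(\ell+1)(n+K-1)$.
\end{enumerate}
The following hold for almost every choice of the $K$ reward vectors.
\begin{enumerate}
\item[(a)] Under (S1)--(S3), $(G,r)$ is the only explanation with at most $K-1$ switches. If also $m\ge3$, or some interval has more than $n$ elements, Algorithm~\ref{alg:switch} finds it in polynomial time.
\item[(b)] If $\gamma<1$ and any of (S1)--(S3) fails, some explanation has a different reward that is constant on the same intervals.
\end{enumerate}
\end{theorem}

The proof uses two more lemmas.

\begin{lemma}\label{lem:pieces}
Under (S1), Lemma~\ref{lem:free} applies with the $K$ reward vectors as $\theta$.
\end{lemma}
\begin{proof}
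Suppose that $\sum_tb_t^\top V_t$ is affine, with $b_t\in X$ not all zero. Constants added to rewards or values do not affect this sum. Take the earliest interval on which some $b_t\ne0$. Give it an arbitrary reward $\bar r\in\Real^{mn}$, and give the other intervals reward zero. Let $\cB_{\bar r}$ be the map $V_{t+1}\mapsto V_t$ in \eqref{eq:bellman}. Then $\sum_{i\ge1}c_i^\top\cB_{\bar r}^i(0)$ is affine in $\bar r$, where the $c_i$ are the $b_t$ of this interval in reverse order.

Put $\bar r=\log\sigma+(\gamma\Pp-\E)\phi$, where $\sigma$ is a positive stationary policy and $\phi\in\Real^n$. Directly from \eqref{eq:bellman},
\[
\cB_{\bar r}^i(0)=\cB_{\log\sigma}^i(\phi)-\phi .
\]
The map $\cB_{\log\sigma}$ fixes $0$, and its Jacobian there is $A_\sigma(s,s')=\gamma\sum_a\sigma(a|s)P(s'|s,a)$. Differentiating in $\phi$ at $0$ gives
\[
\textstyle\sum_{i\ge1}c_i^\top A_\sigma^i=c_0^\top,
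\]
with $c_0$ independent of $\sigma$. This identity is polynomial, so it extends to all real $\sigma$ with $\sum_a\sigma(a|s)=1$.

For a dense set of $w\in\Real^n$, the function $(\gamma\Pp w)(s,\cdot)$ is nonconstant at every state that is not passive. Fix such a $w$ and any $\lambda\in\Real$. We can solve $A_\sigma w=\lambda w+\mu\one$ as follows. Choose $\mu$ to satisfy the equation at the passive state, if there is one. Then choose $\sigma(\cdot|s)$ separately at each other state. Since $A_\sigma\one=\gamma\one$ and $c_i\in X$ for $i\ge1$, we obtain $\sum_{i\ge1}\lambda^ic_i^\top w=c_0^\top w$ for every $\lambda$. So $c_i^\top w=0$ on a dense set, and $c_i=0$ for all $i\ge1$. This is a contradiction.
\end{proof}

The vectors $\omega_0,\dots,\omega_{T-1}$ and $\Delta r_t$ for $t\in Z$ are independent linear functions of $(\theta,\nu)$. Under (S1), we may therefore choose them freely when computing generic ranks.

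\begin{lemma}\label{lem:position}
Assume (S1) and $\ell<\infty$. For almost all rewards:
\begin{enumerate}
\item[(a)] $y_t\notin\E X+GX$ for every $t\in Z$;
\item[(b)] any $(\ell+1)d$ clean windows of length $\ell+1$ span $\cW_{\ell+1}(G,\{0\})$;
\item[(c)] any $\ell d+1$ windows of length $\ell$, not all clean, are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
These are finitely many rank conditions, so one free choice for each suffices. Part (a) follows from $\dim(\E X+GX)\le2d<\dim Y$.

Fix $j$, and take distinct positive numbers $\lambda_{k,i}$ for $k\le d$ and $i\le j$. Let the $k$th coordinate of $\omega_t$ be $\sum_i\lambda_{k,i}^t$. Then $\Omega_t=(\omega_{t+1},\dots,\omega_{t+j})$ is the image of $(\lambda_{k,i}^t)_{k,i}$ under a fixed invertible block-diagonal Vandermonde matrix. By Descartes' rule of signs, a nonzero polynomial with at most $jd$ terms has fewer than $jd$ positive roots. So any $jd$ or fewer of the $\Omega_t$ are independent. A clean window equals $M_j\Omega_t$, and taking $j=\ell+1$ proves (b).

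For (c), take $j=\ell$, and let $\tau\in Z$ be covered by one of the windows. Choose $\Delta r_\tau\notin\E X+GX$ and all other jumps zero. Reduce each block of a linear relation among the windows modulo $\E X+GX$. Different windows have $\tau$ in different positions, so every window covering $\tau$ has coefficient zero. At most $\ell d$ windows remain. They equal $M_\ell\Omega_t$ and are independent.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:switch})
(a) Let $(G',r',\nu')$ satisfy \eqref{eq:main}, with switch set $Z'$ of size at most $K-1$. Here $G'$ may be any linear map $X\to Y$. There are $T-j$ windows of length $j$, and at least $T-jK$ of them avoid $Z'$. These lie in $\cW_j(G',\{0\})$, whose dimension is at most $jd$.

For $j=\ell$, condition (S3) gives more than $\ell d$ such windows. By Lemma~\ref{lem:position}(c), all of them are clean. A window of length $\ell+1$ that avoids $Z'$ is covered by two of them, so it is clean too. By (S3) there are at least $(\ell+1)d$ of these longer windows. Lemma~\ref{lem:position}(b) gives $\cW_{\ell+1}(G,\{0\})\subseteq\cW_{\ell+1}(G',\{0\})$, and Lemma~\ref{lem:real}(c) gives $G'=G$.

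Lemma~\ref{lem:position}(a) now forces $Z\subseteq Z'$, so $Z'=Z$. Within each interval, $\omega$ and $\omega'$ satisfy the same equations \eqref{eq:diff}, and there are at least $\ell$ of these by (S2). Lemma~\ref{lem:lag} and the injectivity of $\E$ give $\omega'=\omega$ on the whole interval. Hence $\nu'=\nu$ and $r'=r$.

We turn to the algorithm. Let $\mathcal C_0=(GX+\E X)/\E X$, of dimension $c\le d<p$. For generic ranks, the $\bar y_t$ are free vectors of $\mathcal C_0$ when $t\notin Z$, and free vectors of $Y/\E X$ when $t\in Z$. By (S2), $Z$ contains neither $0$ nor two consecutive times. If $m\ge3$, the first $2n-1$ vectors therefore include at least $n>c$ from $\mathcal C_0$, and are dependent. If $m=2$, an interval with more than $n$ elements supplies $p=n$ consecutive vectors from $\mathcal C_0$. So Line~1 succeeds.

Among at most $p$ of the $\bar y_t$, one with $t\in Z$ is never in the span of the others. Any $c$ of those with $t\notin Z$ are independent. Thus a minimal dependent subset spans $\mathcal C_0$, and $\hat Z=Z$. By uniqueness, anything the loop returns is $(G,r)$. By Lemmas~\ref{lem:position}(b) and~\ref{lem:real}(b), it returns no later than $j=\ell$. Every step is linear algebra of polynomial size.

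(b) Suppose that (S1) fails, with passive states $s\ne s'$. Fix an action $a$ and put $h(y)=y(s,a)-y(s',a)$. At a passive state the policy depends only on the current reward, so $h(L_t)$ is constant on each interval. Take a nonzero $x\in X$ and set $H=(\E x)h$. Define $J=I+\epsilon H$, $\Lambda$ and $G'$ as in Lemma~\ref{lem:deform}. Then \eqref{eq:main} holds with $\nu'_t=\Lambda^{-1}\nu_t$ and
\[
r'_t=J^{-1}(r_t+\epsilon HL_t),
\]
which is constant on each interval. We have $r'_t-r_t=\epsilon J^{-1}H(L_t-r_t)$. This is nonzero at $t=T-1$ whenever $V_{T-1}(s)\ne V_{T-1}(s')$, which holds for almost all rewards.

Suppose that (S2) fails, so that some interval has $k\le\ell$ elements. This includes the case $\ell=\infty$. Since $\cN_{k-1}\ne\{0\}$, there is a nonzero sequence $\tilde\omega_t$ on that interval with $\E\tilde\omega_t=G\tilde\omega_{t+1}$ at consecutive times in it. Extend it by zero, and define $w$ by $w_T=0$ and $w_{t+1}-w_t=\tilde\omega_t$. The shaping sequence $Gw_{t+1}-\E w_t$ is constant on each interval. It is nonzero at the last time with $w_t\ne0$. Adding it to $r$ gives the required explanation.

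Finally, suppose that only (S3) fails. By Lemma~\ref{lem:pieces}, equation \eqref{eq:vrank} holds for almost all rewards, as in the proof of Theorem~\ref{thm:rank}(b). Apply Lemma~\ref{lem:deform}(ii), with $\alpha_t$ the indicator vector of the interval containing $t$.
\end{proof}

\section{GIVEN DEMONSTRATIONS}
Suppose that we observe $N$ independent trajectories of $\pe$ in an environment where each state has positive probability at each time. The dynamics of this environment may differ from $\Pp$ and need not be known. We estimate $L$ from action frequencies and run the same algorithms. Every rank, range, kernel and pseudoinverse is now computed after discarding singular values below $N^{-1/4}$.

\begin{proposition}\label{prop:demo}
Fix an instance outside the null sets above, satisfying the hypotheses of Theorem~\ref{thm:weights} or all those of Theorem~\ref{thm:switch}(a). There is a constant $C$, depending on the instance and the environment, with the following property. If $0<\delta<1$ and $N\ge C\log^2(2/\delta)$, then with probability at least $1-\delta$ the corresponding algorithm finds the true number of features or the true switch times, and
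\[
\|\hat G-G\|+\max_t\|\hat r_t-r_t\|\le C\sqrt{\log(2/\delta)/N}.
\]
\end{proposition}
\begin{proof}
Put $\epsilon=\sqrt{\log(2/\delta)/N}$. The log-policy is a smooth function of the positive state-action probabilities. By Hoeffding's inequality and a union bound, its estimate has error $O(\epsilon)$ with probability at least $1-\delta$.

Represent subspaces by orthogonal projectors. Apart from the linear program, the exact run is a finite sequence of matrix sums, products, rank tests and pseudoinverses. Suppose that the input of one step has error $O(\epsilon)$. For large $C$, the cutoff $N^{-1/4}$ exceeds this error and is less than half of every nonzero singular value of the exact input. The truncated matrix then has the correct rank and error $O(\epsilon)$. The pseudoinverse is smooth on matrices of fixed rank. By induction, the perturbed run takes the same branches as the exact run, with errors $O(\epsilon)$.

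The linear program minimizes $\rho$ over an affine space that is, on bounded sets, within $O(\epsilon)$ of the exact one. The function $\rho$ is convex and piecewise linear, with bounded sublevel sets. By Theorem~\ref{thm:weights}, $G$ is its unique minimizer on the exact space, so it grows at least linearly there with the distance from $G$. Every perturbed minimizer is therefore within $O(\epsilon)$ of $G$.
\end{proof}

We give no uniform bound on $C$. It may be very large when the window matrices are poorly conditioned.

\section{EXAMPLES}
We evaluate the thresholds in two environments, with $0<\gamma<1$ throughout.

\subsection{Example 1: A Gridworld}
Consider an agent whose model is the open $5\times5$ gridworld of \cite{sto}, with five actions. We take a wind of probability $p_w<1$ whose direction does not depend on the action. If action $a$ aims at the neighbor $s'$ of $s$, then
\[
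(\Pp w)(s,a)-(\Pp w)(s,\mathrm{stay})=(1-p_w)(w(s')-w(s)).
\]
The grid is connected, so $\cN_1=\{0\}$ and $\ell(G)=1$. No state is passive.

For $K\le76$ generic features and generic weights, the exact horizon is $2(24+K)$. Two features thus need $52$ steps. Each column of $\Pp$ has at least $100$ zeros. For $K\le25$ Gaussian features, Theorem~\ref{thm:weights} therefore recovers the reward, the believed wind and the discount factor with probability above $0.999$. A generic reward with five switches is identified together with the model exactly when $T\ge60$ and every interval has at least two steps.

The home and water indicators used in \cite{sto} behave differently. They depend only on the state, so their centered versions lie in $\E X$ and the lag is infinite. A reward for being at home can be replaced by a reward for heading home one step earlier, without raising the rank. By Theorem~\ref{thm:rank}(c), rank alone cannot single out such features, even when the model is known.

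\subsection{Example 2: A Ring}
Place $n\ge3$ states on a ring. Every action advances by one state, except for one action at state $0$, which stays. For $\cU=\{0\}$, the space $\cN_j$ consists of the $w\in X$ with $w(0)=\dots=w(j)$, so $\ell(G)=n-1$.

All states but one are passive. By Theorem~\ref{thm:switch}(b), a generic piecewise constant reward is not identified at any horizon when the model is unknown. In contrast, $K<(m-1)n$ generic features with generic weights are identified exactly when $T\ge n(n+K-1)$. Here a reward that changes at every step reveals more than one that rarely changes.

\section{CONCLUSION}
Sparsity and rank priors on a time-varying reward also carry information about the model with which the agent plans. Under the conditions of Theorems~\ref{thm:rank} and~\ref{thm:switch}, both priors yield generic identification from horizon $(\ell+1)(n+K-1)$ on, and for $\gamma<1$ no shorter horizon suffices. The rank prior leaves an explicit ambiguity between weights and beliefs, which minimizing the discount factor resolves under the condition of Theorem~\ref{thm:weights}. Two questions remain open: quantitative bounds on conditioning, and an efficient way to locate frequent switches when there are only two actions.

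\begin{thebibliography}{99}
\bibitem{ng2000} A. Y. Ng and S. Russell, ``Algorithms for inverse reinforcement learning,'' \emph{ICML}, 2000.
\bibitem{ng1999} A. Y. Ng, D. Harada, and S. Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' \emph{ICML}, 1999.
\bibitem{cao} H. Cao, S. N. Cohen, and \L. Szpruch, ``Identifiability in inverse reinforcement learning,'' \emph{NeurIPS}, 2021.
\bibitem{skalse} J. Skalse and A. Abate, ``Partial identifiability and misspecification in inverse reinforcement learning,'' arXiv:2411.15951, 2024.
\bibitem{magnac} T. Magnac and D. Thesmar, ``Identifying dynamic discrete decision processes,'' \emph{Econometrica}, vol. 70, 2002.
\bibitem{rawat} P. Rawat and J. Rust, ``Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior,'' arXiv:2608.24362, 2026.
\bibitem{armstrong} S. Armstrong and S. Mindermann, ``Occam's razor is insufficient to infer the preferences of irrational agents,'' \emph{NeurIPS}, 2018.
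\bibitem{shehab24} M. L. Shehab, A. Aspeel, N. Ar\'echiga, A. Best, and N. Ozay, ``Learning true objectives: Linear algebraic characterizations of identifiability in inverse reinforcement learning,'' \emph{L4DC}, 2024.
\bibitem{reddy} S. Reddy, A. D. Dragan, and S. Levine, ``Where do you think you're going? Inferring beliefs about dynamics from behavior,'' \emph{NeurIPS}, 2018.
\bibitem{richens} J. Richens, D. Abel, A. Bellot, and T. Everitt, ``General agents contain world models,'' arXiv:2506.01622, 2025.
\bibitem{letcher} A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson, ``Inverting the Bellman equation: From $Q$-values to world models,'' arXiv:2606.21173, 2026.
\bibitem{batra} N. Batra, ``From optimal actions to world models: Identifiability of transition kernels in discounted MDPs,'' arXiv:2608.07301, 2026.
\bibitem{herman} M. Herman, T. Gindele, J. Wagner, F. Schmitt, and W. Burgard, ``Inverse reinforcement learning with simultaneous estimation of rewards and dynamics,'' \emph{AISTATS}, 2016.
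\bibitem{an} Y. An, Y. Hu, and R. Xiao, ``Dynamic decisions under subjective expectations: A structural analysis,'' \emph{Journal of Econometrics}, vol. 222, 2021.
\bibitem{sto} M. L. Shehab, A. Tercan, and N. Ozay, ``Efficient reward identification in max entropy reinforcement learning with sparsity and rank priors,'' arXiv:2508.07400, 2025.
\bibitem{willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol. 54, 2005.
\bibitem{camlibel} M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, ``The shortest experiment for linear system identification,'' arXiv:2407.12509, 2024.
\bibitem{ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Annals of Mathematics}, vol. 93, 1971.
\bibitem{brunovsky} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol. 6, 1970.
\bibitem{wendel} J. G. Wendel, ``A problem in geometric probability,'' \emph{Mathematica Scandinavica}, vol. 11, 1962.
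\bibitem{hardt} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' \emph{COLT}, 2013.
\end{thebibliography}

\end{document}
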